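\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\hub}{\operatorname{hub}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proximal Sampling from Non-smooth Log-concave Distributions\\
with $\tilde{\mathcal O}(d^{5/3})$ Subgradient Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sampling from a log-concave density on $\R^d$ whose potential is
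H\"older smooth or has the hybrid form of a sum of H\"older smooth terms.
The proximal sampler of Liang and Chen has complexity polynomial in the
H\"older constants, the initial distance and the inverse accuracy. We make
all three dependences polylogarithmic: $\tO(d^{5/3})$ first-order queries
suffice in expectation, with no warm start and no prior rounding. The method
learns a matrix stepsize, first by a cutting-plane scheme that extracts
curvature from subgradients, and then from proximal maps evaluated at random
points. The restricted Gaussian oracle is implemented by an accelerated
piecewise deterministic process.
\end{abstract}

\section{Introduction}

Our problem is to draw a sample from
\[
\nu(x)\propto\exp(-f(x)),
\]
where $f:\R^d\to\R$ is convex and, for some $\alpha_i\in[0,1]$,
\begin{equation}\label{hybrid}
|f'(u)-f'(v)|\le\sum_i L_{\alpha_i}|u-v|^{\alpha_i},\qquad u,v\in\R^d .
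\end{equation}
A single term gives the H\"older smooth case, and finitely many terms give
the hybrid case. A \emph{query} at $x$ returns $f(x)$ and a subgradient
$f'(x)$. We are given $x_0$ and $R$ with $\E_\nu|X-x_0|^2\le R^2$.

Liang and Chen \cite{LC} treat this problem by combining a cutting-plane
implementation of the proximal map with the proximal sampler. Started at
$x_0$, their method reaches KL divergence $\varepsilon$ in
\begin{equation}\label{old}
\mathcal O\big(L_\alpha^{2/(1+\alpha)}\,d\,R^2/\varepsilon\big)
\end{equation}
iterations \cite[Theorem 5.5]{LC}, and there is a hybrid analogue
\cite[Theorem 5.9]{LC}. Integration by parts gives
$d=\E\ip{f'(X)-f'(\E X)}{X-\E X}\le L_\alpha R^{1+\alpha}$. Thus the
expression in \eqref{old} is at least $d^2/\varepsilon$, and it is
arbitrarily large for badly conditioned targets.

Under the same assumption on $f$, Theorem~\ref{main} replaces \eqref{old} by
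\[
\mathcal O\Big(d^{5/3}\log^{\mathcal O(1)}\frac{2d\bar L}{\varepsilon}\Big),
\qquad \bar L=1+\sum_iL_{\alpha_i}R^{1+\alpha_i}.
\]
The proof has three parts.
\begin{itemize}
\item[i)] Section~\ref{sec:cut} finds an ellipsoid inside a level set of $f$
with respect to which that set has small covering numbers. The main tool
estimates the mean Hessian of an arbitrary gauge from separating hyperplanes.
\item[ii)] Section~\ref{sec:rgo} implements the restricted Gaussian oracle
with stepsize $\eta\ge1$, measured in such an ellipsoid, in
$\tO(d\sqrt\eta)$ queries.
\item[iii)] Section~\ref{sec:sample} enlarges the ellipsoid until the stepsize
$\eta=\tO(d^{4/3})$ covers the whole target. It needs $\tO(d^{2/3})$ proximal
maps but only polylogarithmically many samples.
\end{itemize}

The result concerns oracle complexity in exact arithmetic. Computation between
queries is not counted, and some queries use $\tO(d^{2/3})$ digits. We do not
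address the Chi-squared bounds of \cite{LC}, and we do not claim that the
exponent $5/3$ is optimal.

\section{Proximal Sampling and Preconditioning}\label{sec:pre}

The proximal sampler \cite{LST} is built on the restricted Gaussian oracle
(RGO). We use the RGO with a matrix stepsize $\eta\Sigma$, which samples from
\begin{equation}\label{rgo}
\exp\Big(-f(x)-\frac1{2\eta}|x-y|^2_{\Sigma^{-1}}\Big),
\qquad |u|_{\Sigma^{-1}}^2=u^\top\Sigma^{-1}u .
\end{equation}

\textbf{Scalar stepsizes.} Fan, Yuan and Chen \cite{FYC} reduce the factor $d$
in \eqref{old} to $d^{\alpha/(1+\alpha)}$, in total variation; see also
\cite{CCDR}. For smooth potentials there are accelerated samplers \cite{CCLZ}
and samplers with subpolynomial dimension dependence \cite{OAI,Guo}. These
bounds are polynomial in a condition number. They can be better than ours
when that number is small.

\textbf{Rounding.} Logarithmic dependence on conditioning is classically
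obtained by estimating the covariance, using only function values or
membership queries \cite{JLLV,KV1,LPST}. A target that is already nearly
isotropic can be sampled from a cold start with $\tO(d^{5/2})$ values
\cite{KV2}. We know of no earlier subquadratic first-order bound in the
literature for general targets. The lower bound $\Omega(d)$ holds already for
Gaussians of polynomial condition number \cite{Chewi}.
Table~\ref{tab} compares the general upper bounds.

\begin{table}[h]\centering
\begin{tabular}{llll}\toprule
Paper&Target&Oracle&Queries\\\midrule
\cite{LC}&H\"older&first order&$L_\alpha^{2/(1+\alpha)}R^2d$\\
\cite{FYC}&H\"older&first order&$L_\alpha^{2/(1+\alpha)}R^2d^{\alpha/(1+\alpha)}$\\
\cite{KV1}&log-concave&values&$d^{7/2}$\\
\cite{LPST}&convex body&membership&$d^3$\\
Theorem~\ref{main}&H\"older, hybrid&first order&$d^{5/3}$\\\bottomrule
\end{tabular}
\caption{Bounds at constant accuracy, up to logarithms, including any rounding.}
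\label{tab}
\end{table}

\textbf{Notation.} The letters $c,C$ denote positive absolute constants. For a
large constant $C_0$, put
\[
\iota=C_0+\log(d\bar L/\varepsilon),\qquad\Lambda=\iota^2,\qquad
\delta=e^{-\Lambda}.
\]
The symbol $\tO$ hides powers of $\iota$, and counts are rounded up. A
quantity is \emph{negligible}, written $\negl$, if it is
$e^{-\Omega(\Lambda)}$. We write \emph{w.h.p.} for probability $1-\negl$.
The vectors $Z,Z'$ are independent standard Gaussians, and $B$ is the unit
ball. A convex body $K$ has support function $h_K$, and gauge $\|\cdot\|_K$
if $0$ is an interior point. Gaussian means of Hessians of convex functions
are understood in the distributional sense. Appendix~\ref{app:tech} states
the standard facts (F1)--(F4) used below.

\textbf{A level set.} Translate and rescale so that $x_0=0$ and $R=1$.
Averaging \eqref{hybrid} over $v\sim\nu$ and using $\E_\nu f'=0$ gives
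\begin{equation}\label{growth}
|f'(x)|\le\bar L(2+|x|).
\end{equation}
Suppose $f(x)\le\min f+t$, and let $\theta=1/(2d+t)$. By convexity, the law of
$(1-\theta)X+\theta x$ with $X\sim\nu$ is at most $C\nu$. Comparing second
moments gives $|x|\le C(d+t)$. By (F4), $\tO(d)$ queries therefore find
$\bar x$ with $f(\bar x)\le\min f+1$. Normalize $f(\bar x)=0$ and define
\[
K=\{f\le d\Lambda^2\},\qquad \pi=\nu(\,\cdot\mid K).
\]
The body $K$ lies between known balls about $\bar x$ of radii
$e^{-\mathcal O(\iota)}$ and $e^{\mathcal O(\iota)}$. One query implements a
separation oracle for $K$. By (F1), $\nu(K)=1-\negl$.

\section{A Cutting-plane Method with Curvature}\label{sec:cut}

This section computes the first ellipsoid. Subsection~\ref{sub:hess}
constructs a Hessian estimator, and Subsection~\ref{sub:alg} uses it to decide
in which directions an ellipsoid may grow.

\subsection{Estimating the Mean Hessian}\label{sub:hess}

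Let $\varphi$ be the gauge of a convex body given by a separation oracle.
Every subgradient $g$ satisfies $\varphi\ge\ip g\cdot_+$, so
\begin{equation}\label{lip}
\operatorname{Lip}(\varphi)\le\sqrt{2\pi}\,\E\varphi(Z).
\end{equation}
Assume $1/2\le\E\varphi(Z)\le2$ and put $\bar H=\E\nabla^2\varphi(Z)$. By
homogeneity, $\tr\bar H=\E\varphi(Z)$.

Two observations guide the construction. At most small scales the Hessian is
nearly constant, as in quantitative differentiation \cite{Dor}. Where the
Hessian concentrates it is essentially of rank one, as in Alberti's theorem
\cite{Alb}. We prove the versions that we need.

Let $\rho_j=\delta^{4j}$ and $\varphi_j(x)=\E\varphi(x+\rho_jZ)$ for $j\ge1$.
Let $q_j$ be a standard Brownian motion at time $1-\rho_j^2$. Then
$H_j=\nabla^2\varphi_j(q_j)\succeq0$ is a martingale with mean $\bar H$.
Put $s_j=1+\tr H_j$. With the convex function
$\hub(t)=\sqrt{1+t^2}-1\asymp\min\{t^2,|t|\}$, define
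\[
\zeta_j=\E\Big[\hub\Big(\frac{\|H_{j+1}-H_j\|_F+|s_{j+1}-s_j|}{s_j}\Big)
\Bigm|q_j\Big].
\]

\begin{lemma}\label{scales}
The following hold.
\begin{itemize}
\item[a)] $\sum_j\E\zeta_j\le C$.
\item[b)] $\E[\tr H_j/s_j]+\E\|H_j\|_F\ge c$ for every $j$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The quantity $\Theta_j=\|H_j\|_F^2/s_j-\log s_j$ satisfies
$|\E\Theta_j|\le2$. Let $t=s_{j+1}/s_j$ and
$D=\|H_{j+1}/s_{j+1}-H_j/s_j\|_F\le2$. The martingale property gives
\[
\E\Theta_{j+1}-\E\Theta_j=\E[s_{j+1}D^2+t-1-\log t].
\]
The argument of $\hub$ in $\zeta_j$ is at most $D+4|t-1|$, so the right side
is at least $c\,\E\zeta_j$. Sum over $j$.

b) Let $u(z)=\varphi_j((1-\rho_j^2)^{1/2}z)\ge0$. Since
$\E\varphi(x+\rho Z)$ is homogeneous in $(x,\rho)$ and nondecreasing in
$\rho$, we have $\ip z{\nabla u}\le u$. The Gaussian Bochner identity reads
$\E(\Delta u-\ip Z{\nabla u})^2=\E\|\nabla^2u\|_F^2+\E|\nabla u|^2$.
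Together with integration by parts it yields
\[
\E[(\Delta u)^2-\|\nabla^2u\|_F^2]
\le2\E[u\Delta u]+\E|\nabla u|^2\le2\E u^2\le C.
\]
Hence $\E[(\tr H_j)^2;\mathcal A]\le C$ for
$\mathcal A=\{\|H_j\|_F\le\frac12\tr H_j\}$. If
$\E[\tr H_j;\mathcal A]\ge1/4$, Cauchy--Schwarz gives
$\E[\tr H_j/s_j]\ge c$. Otherwise $\E\|H_j\|_F\ge1/8$.
\end{proof}

\begin{proposition}\label{est}Let $\Lambda\le m\le e^{\mathcal O(\iota)}$. With $\tO(m)$ queries one can
compute a random symmetric matrix $\hat H$ that admits a decomposition
$\hat H=Y+N$ with
\begin{gather*}
Y\succeq0,\qquad\tr Y\le2\Lambda,\qquad\E Y\preceq2\bar H,\qquad\E\tr Y\ge c_*,\\
\|\E N\|_F=\tO(1/m),\qquad\E\|N\|_F^2=\tO(1/m+d/m^2),
\end{gather*}
where $c_*>0$ is absolute.
\end{proposition}

\begin{proof}
We add two estimators, one for each term of Lemma~\ref{scales}(b).
Appendix~\ref{app:prec} implements them with $\tO(m)$ separation queries.
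The resulting errors are negligible in $L^2$ and are put into $N$.

\emph{The chord estimator.} Choose $h\asymp\rho_m^3$ with $1/h$ an integer.
For $0\le i<1/h$, set
\[
u_i=\nabla\varphi(Z+(i+1)hZ')-\nabla\varphi(Z+ihZ'),\qquad
a_i=\ip{u_i}{Z'}\ge0 .
\]
Their total $\Gamma=\sum a_i$ is at most $\varphi(Z')+\varphi(-Z')$. Select
$i$ with probability $a_i/\Gamma$ and return
\[
Y^{(1)}=\min\{\Gamma,\Lambda\}\,\frac{u_iu_i^\top}{a_i^2+|u_i|^2},
\]
or zero if $\Gamma=0$. For a smooth convex function, $u_i=M_iZ'$, where
$M_i\succeq0$ is the integral of the Hessian over the $i$th interval.
Therefore $u_iu_i^\top/a_i\preceq M_i$. Mollification, Fatou's lemma and
homogeneity give
\begin{equation}\label{chord}
\E Y^{(1)}\preceq\E\sum_i\frac{u_iu_i^\top}{a_i}
\preceq\int_0^1\frac{\bar H\,dt}{\sqrt{1+t^2}}\preceq\bar H .
\end{equation}
By rotation invariance and homogeneity, $u_i$ is distributed as
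$\nabla\varphi(Z+h_iZ')-\nabla\varphi(Z)$ for some $h_i\in[h/2,h]$. Realize
$Z$ as the Brownian motion at time one and condition on $(q_j,Z')$. Jensen's
inequality and Taylor's formula give, for $j\le m$,
\[
\E|u_i|\ge h_i\E|H_jZ'|-Ch^2d/\rho_j^2\ge h\,(c\,\E\|H_j\|_F-\negl).
\]
By \eqref{chord}, $\E\sum_i(a_i+|u_i|^2/a_i)\le C$. Cauchy--Schwarz and the
Gaussian tail of $\Gamma$ now imply
\begin{equation}\label{chordlow}
\E\tr Y^{(1)}\ge c\Big(\E\sum_i|u_i|\Big)^2-\negl
\ge c\,(\E\|H_j\|_F)^2-\negl .
\end{equation}

\emph{The local estimator.} Draw $j$ uniformly from $\{1,\dots,m\}$, draw
$q_j$, and now let $h=\delta\rho_j$. To obtain a \emph{response} to a
direction $v$, draw a fresh continuation $(q_{j+1},x)$ of the Brownian motion,
where $x$ is its value at time one, and compute
$(\nabla\varphi(x+hv)-\nabla\varphi(x))/h$. By Appendix~\ref{app:prec}, this
is w.h.p.\ within negligible distance of
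\[
r(v)=\int_0^1\nabla^2\varphi_{j+1}(q_{j+1}+thv)\,v\,dt .
\]
All directions are of the form $v=Pz$, with $z$ a fresh standard Gaussian and
$P$ an orthogonal projector chosen beforehand.

Condition on $(j,q_j)$. Let $\mathcal G$ be the event that $z$ and the
standardized increment $q_{j+1}-q_j$ have norm at most $\sqrt d+\iota$. It
holds w.h.p. For each $t$, the law of $(q_{j+1}+thv,z)$ restricted to
$\mathcal G$ is at most $1+\negl$ times that of $(q_{j+1},z)$. Jensen's
inequality and Gaussian moment bounds give
\begin{equation}\label{flat}
\E\Big[\hub\frac{|r(v)-H_jv|}{s_j};\mathcal G\Big]\le C\zeta_j,\qquad
\E\Big[\hub\frac{\ip{r(z)-H_jz}z}{s_j};\mathcal G\Big]\le C\zeta_j .
\end{equation}
Let $\hat s$ be one plus the median of $\Lambda$ values of $\ip{r(z)}z_+$.
With probability at least $0.9$ we have $z^\top H_jz\asymp\tr H_j$. So
$\hat s\asymp s_j$ w.h.p.\ whenever $\zeta_j$ is below a small constant.
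Let $\mathcal E$ be the event that $\zeta_j$ is below this constant and
$\hat s\asymp s_j$. Lemma~\ref{scales}(a) gives
$\Pr(\mathcal E^c)=\mathcal O(1/m)$.

Put $H=H_j/\hat s$, and let $\bar r(v)$ be the projection of $r(v)/\hat s$
onto $\Lambda B$. On $\mathcal E$ we have $\tr H\le C$, and for fresh
responses
\begin{equation}\label{resp}
\E|\bar r(v)-Hv|^2\le\tO(\zeta_j)+\negl,\qquad
\|\E[\bar r(z)z^\top]-H\|_F\le\tO(\zeta_j)+\negl .
\end{equation}
The first bound follows from \eqref{flat}, which also shows that the
projection is active with probability at most $C\zeta_j+\negl$.

For the second bound, change variables to $(q_{j+1}+thz,z)$ in the integral
defining $r$. This gives
\[
\E[\bar r(z)z^\top;\mathcal G]=\E[H_{j+1}zz^\top w(q_{j+1},z)]/\hat s,
\]
where $0\le w\le1+\negl$ and $\E|1-w|\le C\zeta_j+\negl$. Testing against
unit vectors shows that
\[
\|\E_z[zz^\top(1-w)]\|_{\rm op}\le\min\{1,\ \Lambda\E_z|1-w|+\negl\}.
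\]
Use the second entry of the minimum when $\|H_{j+1}\|_F\le2s_j$ and the first
otherwise. Since $\E[\|H_{j+1}\|_F;\|H_{j+1}\|_F>2s_j]\le Cs_j\zeta_j$ and
$\E H_{j+1}=H_j$, this proves \eqref{resp}.

We next build a control variate with a randomized range finder \cite{HMT}.
Let $P$ project onto the span of $m$ responses $\bar r(z)$. Write these as the
columns of $HG+E$, with $G$ a Gaussian matrix. Split $H=H'+H''$, where $H'$
contains the top $\min\{d,\lfloor m/2\rfloor\}$ eigenvalues. Then
$\|H''\|_F^2\le C/m$ and
\[
(I-P)H'G=-(I-P)(E+H''G).
\]
A Gaussian matrix with $m$ columns and at most $m/2$ rows has least singular
value at least $c\sqrt m$ w.h.p. Consequently
$\E\|(I-P)H\|_F^2=\tO(1/m+\zeta_j)$.

Fit a matrix vanishing on $\ker P$ by least squares to $2m$ new responses
$\bar r(Pz)$. Let $H^0$ be its projection onto the Frobenius ball of radius
$\Lambda$. The same singular value bound controls $H^0-HP$, and so on
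$\mathcal E$,
\begin{equation}\label{cv}
\E\|H^0-H\|_F^2=\tO(1/m+\zeta_j).
\end{equation}
Using $m$ further responses, return the symmetric part of
\[
H^0+\frac1m\sum_{i=1}^m(\bar r(z_i)-H^0z_i)z_i^\top .
\]
Before symmetrization its conditional mean is $\E[\bar r(z)z^\top]$.

Set $Y^{(2)}=1_{\mathcal E}H$. On $\mathcal E$, \eqref{resp} and \eqref{cv}
bound the bias relative to $Y^{(2)}$ by $\tO(\zeta_j)+\negl$ and the variance
by $\tO(\frac dm(\frac1m+\zeta_j))$. On $\mathcal E^c$, the conditional mean
has Frobenius norm at most $\Lambda$ by Bessel's inequality, and the variance
is $\tO(d/m)$. Averaging with Lemma~\ref{scales}(a) proves the claims on $N$.

Finally $\E Y^{(2)}\preceq\bar H$ because $\hat s\ge1$, and
$\E\tr Y^{(2)}\ge c\,\E[\tr H_j/s_j]-\mathcal O(1/m)$. By \eqref{chord},
\eqref{chordlow} and Lemma~\ref{scales}(b), $Y=Y^{(1)}+Y^{(2)}$ has the stated
properties.
\end{proof}

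\subsection{Algorithm and Complexity}\label{sub:alg}

Call $(p,\Sigma)$ \emph{admissible} if $\E\|\Sigma^{1/2}Z\|_{K-p}\le1$. By
\eqref{lip}, this implies $\Sigma^{1/2}B\subset3(K-p)$. We seek a weak
algorithmic form of the $\ell$-position \cite{Pis}; see \cite{BK} for the
existence of a good position for non-symmetric bodies.

Let $A=16/c_*$, $\kappa=20A$, $\beta=\Lambda^{-3}$ and $n_0=d\Lambda^5$,
where we may assume $c_*\le1$. Take $m=\tO(d^{2/3})$, with $m\ge d^{2/3}$,
so large that $\sqrt d\|\E N\|_F\le c_*/4$ and $\E\|N\|_F^2\le1$ in
Proposition~\ref{est}. Put
\[
\chi(s)=1+(\kappa^2-1)\min\{1,(2-s)_+\}.
\]
Each phase works in coordinates in which its input matrix is $I$. A phase
changes the matrix by a bounded factor and there are $\mathcal O(\iota)$
phases, so the radii of $K$ remain $e^{\pm\mathcal O(\iota)}$.

\begin{algo}[One phase]\label{alg:phase}
The input is an admissible pair $(p,I)$. Set $S=0$ and let $\omega$ be the
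indicator of a ball containing $K$. Repeat the following, and abort after
$n_0$ updates.
\begin{enumerate}
\item Query the barycenter $b$ of $\omega$. If $b\notin K$, restrict $\omega$
to the separating halfspace and start the next iteration.
\item Put $p'=(p+b)/2$, $\psi=\|\cdot\|_{K-p'}$ and $M=\chi(S)$. Let
$\hat\lambda$ be the average of $\Lambda$ values $\psi(M^{1/2}Z)$. If
$\hat\lambda\le A$, return $(p',M/(2A)^2)$.
\item Let $\hat g$ be the average of $m$ gradients $\nabla\psi(M^{1/2}Z)$.
If $\ip{\hat g}x$ has standard deviation at least $20$ under $\omega$,
restrict $\omega$ to $\{\ip{\hat g}{x-b}\le2\}$ and start the next iteration.
\item (\emph{Update.}) Multiply $\omega$ by $\exp(-c_1\ip{\hat g}{x-b})$,
with $c_1$ a small constant. Apply Proposition~\ref{est} to
$\psi(M^{1/2}\cdot)/\hat\lambda$, and add $\beta M^{-1/2}\hat HM^{-1/2}$ to
$S$.
\end{enumerate}
\end{algo}

By \eqref{lip} and Gaussian concentration, every $\hat\lambda$ is w.h.p.\
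within a factor two of its mean. We stop the analysis if this fails. In
particular, the output is admissible.

Index the updates by $k$, write $g_k=\nabla\psi_k(M_k^{1/2}Z)$, and set
\[
\bar H_k=\E_Z\nabla^2\psi_k(M_k^{1/2}Z),\qquad \ell_k(g,x)=2-\ip g{x-b_k}.
\]
For $x\in K$ we have $(x-b_k)/2\in K-p_k'$. Hence $\ell_k(g,x)\ge0$ for all
$g$ in the polar body $(K-p_k')^\circ$. Moreover $K-p_k'\supset(K-p)/2$ and
$M_k\succeq I$, so
\begin{equation}\label{trH}
\tr\bar H_k=\E_Z\ip{g_k}{M_k^{-1/2}Z}\le\E_Z\psi_k(Z)\le2 .
\end{equation}

The next lemma shows that the centers $b_k$ compete with every point of $K$.
Its proof combines the center-of-gravity and exponential weights arguments.

\begin{lemma}\label{center}
A phase has $\mathcal O(n_0)$ iterations. W.h.p., for all $x\in K$,
\[
\sum_k\E_Z\min\{\ell_k(g_k,x),m\}=\mathcal O(n_0).
\]
\end{lemma}

\begin{proof}
By (F1), a restriction removes at least a quarter of the mass of $\omega$,
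and an update at most doubles it. Restrictions keep all of $K$. For $x\in K$,
nonnegativity of $\ell_k$ shows that on $(x+K)/2$ the final weight is at least
\[
\exp\Big(\frac{c_1}2\sum_k\ell_k(\hat g_k,x)-2c_1n_0\Big).
\]
This set fills a fraction $e^{-\mathcal O(d\iota)}$ of the initial ball. So
the number of restrictions and $\sum_k\ell_k(\hat g_k,x)$ are both
$\mathcal O(n_0)$.

Fix $x$. Whenever step 3 is reached, the bound $e^{-t}\le1-t/2$ on $[0,1]$
shows that
\[
\exp\Big(\tfrac12\E_Z\min\{\ell(g,x),m\}-\ell(\hat g,x)\Big)
\]
has conditional mean at most one. Replace it by one if no update follows.
Its conditional mean is then at most two, so the product over all iterations
has mean $e^{\mathcal O(n_0)}$. Apply Markov's inequality and a union bound
over a $1$-net of $K$ of size $e^{\mathcal O(d\iota)}$. The estimate extends
to $K$ because $|g_k|\le C$.
\end{proof}

\begin{proposition}\label{phase}
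With probability at least $1-1/\Lambda$, the phase returns a matrix
$\Sigma_+$ with $\Sigma_+^{-1}\succeq I/100$ and the following property.
Let $\mathcal N\subset K$ be finite, let $\theta$ be a centered Gaussian with
covariance at least $I$, and put $T=\E\nabla^2h_{\mathcal N}(\theta)$. Then
there are $\mathcal H,Q\succeq0$ with
\[
\Sigma_+^{-1}\preceq\tfrac1{20}I+\mathcal H+Q,\qquad
\tr(\mathcal HT)=\tO(d),\qquad\operatorname{rank}Q=\tO(d^{2/3}).
\]
\end{proposition}

\begin{proof}
\emph{Termination.} Let $\Phi(S)=\tr\phi(S)$ with
$\phi(s)=\int_0^s(\chi-1)$. Then $\Phi\le2\kappa^2d$, and $\nabla\Phi=M-I$ is
$\kappa^2$-Lipschitz in Frobenius norm. By Proposition~\ref{est} and
\eqref{trH}, an update increases $\Phi$ in conditional expectation by at least
\[
\beta\,\E\tr((I-M^{-1})\hat H)-C\beta^2\Lambda^2
\ge\beta(c_*-4/A-c_*/4)-C\beta^2\Lambda^2\ge\beta c_*/4 .
\]
So there are $\mathcal O(d\Lambda^3)$ updates in expectation, and the phase
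aborts with probability $\mathcal O(\Lambda^{-2})$. The lower bound on
$\Sigma_+^{-1}$ follows from $\chi\le\kappa^2$.

\emph{Noise.} Write $S=S_Y+S_N$ according to Proposition~\ref{est}. By (F3),
w.h.p.\ $0\preceq S_Y\preceq\sum_k\bar H_k+\kappa^{-2}I$. Separating the bias
from the martingale part gives
\[
\E\|S_N\|_F^2=\tO(d^2/m^2+d/m)=\tO(d^{2/3}).
\]
With probability $1-\Lambda^{-2}$, only $\tO(d^{2/3})$ eigenvalues of $S_N$
exceed $\kappa^{-2}$ in absolute value. Since $S\succeq S_N$, only that many
eigenvalues of $S$ lie below $-\kappa^{-2}$. The scalar inequality
$1/\chi(s)\le\kappa^{-2}+s+s_-$ therefore gives
\begin{equation}\label{Minv}
M^{-1}\preceq4\kappa^{-2}I+\sum_k\bar H_k+Q',\qquad
Q'\succeq0,\quad\operatorname{rank}Q'=\tO(d^{2/3}).
\end{equation}

\emph{The trace bound.} Put $x=\E\nabla h_{\mathcal N}(\theta)\in K$ and
$e_k=\E_Z\min\{\ell_k(g_k,x),m\}$. Let $\psi_k^x$ be the support function of
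\[
\{g\in(K-p_k')^\circ:\ell_k(g,x)\le m\},
\]
and let $\bar H_k^x$ be its mean Hessian at $M_k^{1/2}Z$. Then
$0\le\psi_k^x\le\psi_k$. At $M_k^{1/2}Z$, their values and gradients agree
almost surely on $\{\ell_k(g_k,x)\le m\}$. In particular
$\E_Z\ell_k(\nabla\psi_k^x,x)\le e_k$. Lemma~\ref{pos}, applied to $\psi_k^x$
and $h_{\mathcal N}-\ip{b_k}\cdot$, and Lemma~\ref{center} give
\[
\sum_k\tr(\bar H_k^xT)\le C\Lambda\sum_k(1+e_k)=\tO(d).
\]

The two functions differ with probability at most $e_k/m$. If $\|U\|_F=1$,
then $Z^\top UZ-\tr U$ has uniformly subexponential tails, and so has
$\psi_k(M_k^{1/2}Z)$. Apply
$\E\nabla^2u(Z)=\E[u(Z)(ZZ^\top-I)]$ to
$u=(\psi_k-\psi_k^x)(M_k^{1/2}\cdot)$ and test against such $U$. This yields
$\|\bar H_k-\bar H_k^x\|_F\le\tO(e_k/m)+\negl$. Hence
\[
\Big\|\sum_k(\bar H_k-\bar H_k^x)\Big\|_F^2=\tO(d^2/m^2)=\tO(d^{2/3}).
\]
We may thus replace $\bar H_k$ by $\bar H_k^x$ in \eqref{Minv}, at the price
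of $\kappa^{-2}I$ and a further matrix of rank $\tO(d^{2/3})$. Multiply by
$(2A)^2=\kappa^2/100$.
\end{proof}

Let $N_\Sigma(K,D)$ be the number of translates of $D\Sigma^{1/2}B$ needed to
cover $K$.

\begin{theorem}\label{ell}
With $\tO(d^{5/3})$ queries one finds $p$, $\Sigma$ and
$1\le\lambda=\tO(1)$ such that, w.h.p.,
\begin{gather}
\Sigma^{1/2}B\subset\lambda(K-p),\label{inner}\\
\log N_\Sigma(K,D)=\tO(d^2/D^2+d^{2/3})\quad\text{for all }D\ge1.\label{ent}
\end{gather}
\end{theorem}

\begin{proof}
Start from an admissible pair $(\bar x,\Sigma_0)$ with
$\Sigma_0=e^{-\mathcal O(\iota)}I$, and run $J=C\iota$ phases. Each costs
$\tO(n_0m)=\tO(d^{5/3})$ queries. With probability at least $1/2$,
Proposition~\ref{phase} applies to all of them. Use coordinates in which
$\Sigma_J=I$.

Let $\mathcal N\subset K$ be $D$-separated and contained in a ball of radius
$2D$, and put $T=\E\nabla^2h_{\mathcal N}(Z)$. The vector $10^{J-j+1}Z$ has
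covariance at least $\Sigma_{j-1}^{-1}$. Applying Proposition~\ref{phase} to
this vector and using homogeneity, we get
\[
\Sigma_j^{-1}\preceq\tfrac1{20}\Sigma_{j-1}^{-1}+\mathcal H_j+Q_j,\qquad
\tr(\mathcal H_jT)\le10^{J-j+1}\tO(d).
\]
Also, $\Sigma_0^{-1}Z$ has covariance at most $100^J\Sigma_0^{-1}$, so
\[
\tr(\Sigma_0^{-1}T)=\E\ip{\nabla h_{\mathcal N}(Z)}{\Sigma_0^{-1}Z}
\le10^J\E h_K(\Sigma_0^{-1/2}Z)\le10^Je^{\mathcal O(\iota)}.
\]
Unroll the recursion. For $J$ large enough, $I\preceq\mathcal H+Q$ with
$\mathcal H\succeq0$, $\tr(\mathcal HT)=\tO(d)$ and
$\operatorname{rank}Q=\tO(d^{2/3})$.

The projector $P$ onto the eigenvalues of $\mathcal H$ below one has rank at
most $\operatorname{rank}Q$, and $I\preceq\mathcal H+P$. Therefore
\[
\E h_{\mathcal N}(Z)=\tr T
\le\tO(d)+\E\ip{\nabla h_{\mathcal N}(Z)}{PZ}=\tO(d+Dd^{1/3}).
\]
Sudakov's inequality \cite{Ver} bounds the left side below by
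$cD\sqrt{\log|\mathcal N|}$. Multiplying the resulting local covering bounds
over $\mathcal O(\iota)$ dyadic scales proves \eqref{ent}.

To raise the success probability, make $\Lambda$ independent runs, letting an
aborted run return $(\bar x,\Sigma_0)$. Add their matrices and average their
centers. Property \eqref{ent} is preserved when $\Sigma$ increases. Property
\eqref{inner} holds with $\lambda=3\Lambda$, because
\begin{equation}\label{add}
\Sigma_i^{1/2}B\subset\lambda_i(K-p_i)\ \ \forall i\quad\Longrightarrow\quad
\Big(\sum\Sigma_i\Big)^{1/2}B\subset\Big(\sum\lambda_i\Big)
\Big(K-\frac{\sum\lambda_ip_i}{\sum\lambda_i}\Big).
\end{equation}
\end{proof}

\section{An Accelerated Restricted Gaussian Oracle}\label{sec:rgo}

After a linear change of variables, \eqref{rgo} becomes $\mu\propto e^{-F}$
with $F-|x|^2/2$ convex and $|F'(x)|\le e^{\mathcal O(\iota)}(1+|x|)$. In this
section we assume that we know $x_*$, $a$ and $\varrho$ with
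\begin{equation}\label{ball}
F\le\min F+a\ \text{ on }x_*+\varrho B,\qquad
d\Lambda\le a\le e^{\mathcal O(\iota)},\qquad
e^{-\mathcal O(\iota)}\le\varrho\le1 .
\end{equation}
For the analysis only, normalize $\min F=0$.

We use a bouncy particle process \cite{BVD}, with resampled normal speed
\cite{MDS}, on the exponential lifting of \cite{KV1}. The entropy estimate
adapts the optimal transport method of Lu \cite{Lu} and of Mitra, Srinivasan,
Wang and Wibisono \cite{MSWW}; see also \cite{LL}.

Write $z=(x,r)\in\R^{d+1}$ and $G(z)=F(x)-ar$. Define
\[
\hat\mu_0\propto e^{-ar}1_{\{G\le0\}},\qquad
\hat\mu_s\propto e^{-ar-G_+/s}\quad(0<s<1).
\]
All these measures have $x$-marginal $\mu$. If $\mathcal Z$ is the
normalizing constant of $\hat\mu_0$, that of $\hat\mu_s$ is
$\mathcal Z/(1-s)$.

The process follows $\dot z=v$, $\dot v=-ae_{d+1}$ and jumps at rate
\[
\lambda(z,v)=\delta^{-1}1_{\{G(z)>0\}}\ip{G'(z)}v_+ .
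\]
At a jump, the component of $v$ along $n=G'(z)/|G'(z)|$ is replaced by $-\xi$,
where $\xi$ is independent with density $\xi e^{-\xi^2/2}$ on $(0,\infty)$.

\begin{algo}[RGO implementation]\label{alg:rgo}
Draw $x$ uniformly from $x_*+\varrho B$. For a suitable $T=\tO(1)$, repeat the
following $C\Lambda$ times and return $x$.
\begin{enumerate}
\item Set $r=(F(x)+E)/a$ with $E$ standard exponential, and draw
$v\sim\mathcal N(0,I_{d+1})$.
\item Draw $t$ with density $2(T-t)/T^2$ on $[0,T]$. Run the process for time
$t$ and keep $x$.
\end{enumerate}
\end{algo}

The process does not explode. Indeed, on a bounded time interval, after $k$
jumps both $|v|$ and $|z|$ are almost surely $\mathcal O(\sqrt k)$, so the rate
is $\mathcal O(k)$.

It also preserves $\hat\mu_\delta\otimes\mathcal N(0,I)$. The flow preserves
volume, and along almost every flight the logarithm of this density has
derivative $\lambda(z,-v)-\lambda(z,v)$. The jump maps
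$\lambda(z,v)\mathcal N(dv)$ to $\lambda(z,-v)\mathcal N(dv)$. So the density
solves the Duhamel equation of the process. The law of the process is the
minimal solution, and both have mass one.

By \eqref{ball} and strong convexity, the initial law is at most $e^{2a}\mu$.
Invariance shows that throughout Algorithm~\ref{alg:rgo} the state has law at
most $2e^{2a}\hat\mu_\delta\otimes\mathcal N(0,I)$. With (F1) this gives
\begin{equation}\label{mom}
\E\big[|x-x_*|^2+|v|^2+a|r|\big]\le Ca,\qquad \E G_+\le Ca\delta,\qquad
\E[r^2;|r|>C]=\negl .
\end{equation}

\begin{lemma}\label{contract}
If $x$ has KL divergence $H$ from $\mu$ before a repetition, it has KL
divergence at most $\frac34H+\negl$ afterwards.
\end{lemma}

\begin{proof}
Let $\rho_t$ be the law of $z$ at time $t$, and let $H(t)$ be the divergence
of its $x$-marginal from $\mu$. We first show
\begin{equation}\label{second}
3\int_0^T(T-t)H(t)\,dt\le\tfrac12W_2^2(\rho_0,\hat\mu_0)+T^2H+\negl .
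\end{equation}
To regularize, mix the initial state with a fraction $\epsilon$ of the
invariant law. Let $\tilde z$ be $z$ plus independent noise of density
$k_\epsilon\propto\exp(-\sqrt{1+|\cdot|^2/\epsilon^2})$, and let
$\tilde\rho_t$ be its density. The state law is now bounded above and below by
multiples of the invariant law. Hence $u=\E[v\mid\tilde z]$ and
$V=\Cov(v\mid\tilde z)$ are bounded, with bounded derivatives. Dynkin's formula
gives
\[
\partial_t\tilde\rho+\operatorname{div}(\tilde\rho u)=0,\qquad
\partial_tu+(u\cdot\nabla)u=-\frac{\operatorname{div}(\tilde\rho V)}{\tilde\rho}
-ae_{d+1}-\E[\lambda\,(\ip vn+\E\xi)\,n\mid\tilde z].
\]
The right side is continuous and has at most linear growth, so the flow of $u$
is twice differentiable in time.

Fix $t$ and let $\mathcal T$ be the Brenier map from $\tilde\rho_t$ to
$\hat\mu_0$. Move $\tilde z$ by the flow of $u$ while keeping its image under
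$\mathcal T$ fixed. Half the cost of this coupling touches
$w=\frac12W_2^2(\tilde\rho_\cdot,\hat\mu_0)$ from above at $t$, with second
derivative
\[
\E|u|^2+\E\ip{\tilde z-\mathcal T}{\partial_tu+(u\cdot\nabla)u}.
\]
The jump term is nonpositive: the noise is centered, and
$\ip{z-\mathcal T}n\ge0$ when $G(z)>0\ge G(\mathcal T)$. Integrate the
divergence term by parts and discard the positive semidefinite singular part
of $D\mathcal T$. The second derivative is then at most
\[
\E\big[|u|^2+\tr V-\tr(V\nabla\mathcal T)\big]
-a\big(\E_{\tilde\rho_t}r-\E_{\hat\mu_0}r\big).
\]

We have
$\tr(V\nabla\mathcal T)\ge d+1+\log\det V+\log\det\nabla\mathcal T$. The
Monge--Amp\`ere equation \cite[Chapter 4]{Vil} gives
$\E\log\det\nabla\mathcal T=\mathsf h(\hat\mu_0)-\mathsf h(\tilde\rho_t)$,
where $\mathsf h$ is differential entropy. Since Gaussians maximize entropy,
the chain rule and data processing give
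\[
\E\big[|u|^2+\tr V-(d+1)-\log\det V\big]
\le2\big(H+2\delta-\KL(\tilde\rho_t\|\hat\mu_\delta*k_\epsilon)\big).
\]
The remaining terms equal
$-(a\E_{\tilde\rho_t}r-\mathsf h(\tilde\rho_t)+\log\mathcal Z)$. With
$s=\sqrt\delta$, we conclude that in the sense of upper support functions
\[
w''\le2H+4\delta-2\KL(\tilde\rho_t\|\hat\mu_\delta*k_\epsilon)
-\KL(\tilde\rho_t\|\hat\mu_s)+\E_{\tilde\rho_t}G_+/s-\log(1-s).
\]
The right side is continuous in $t$. Also $w\ge0$, and $w'(0+)\le0$ because
$u=0$ initially. Integrate twice and let $\epsilon\to0$. Lower semicontinuity
of $\KL$, Fatou's lemma and \eqref{mom} yield \eqref{second}.

It remains to show $W_2^2(\rho_0,\hat\mu_0)\le\tO(H)+\negl$. Split
$g=d\rho_0/d\hat\mu_0$, a function of $x$, into $g_1=\min\{g,2\}$ and
$g_2=g-g_1$. The mass $m_2$ of $g_2$ is at most $CH$. By convexity of $W_2^2$,
we may transport the two normalized parts separately.

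The measure $\hat\mu_0$ has covariance at most $CI$. By (F2), the first part
contributes at most
\[
C\iota\operatorname{Var}(g_1)/(1-m_2)\le C\iota H .
\]
For $m_2\le1/2$ this uses $\int(g_1-1)^2d\hat\mu_0\le CH$; otherwise the ratio
is at most $2\le CH$. For the second part, couple the $x$-coordinates by
Talagrand's inequality and bound the $r$-coordinates by \eqref{mom}. It
contributes at most
$C(H+m_2\log(1/m_2)+m_2)+\negl\le C\Lambda H+\negl$.

Take $T^2=C\Lambda$ in \eqref{second} and use convexity of $\KL$.
\end{proof}

\begin{proposition}\label{prop:rgo}
Algorithm~\ref{alg:rgo} samples $\mu$ with negligible total variation error,
using $\tO(a/\varrho)$ queries in expectation.
\end{proposition}

\begin{proof}
Accuracy follows from Lemma~\ref{contract} and Pinsker's inequality.

The ball of radius $\varrho$ about $z_*=(x_*,2)$ lies in $\{G\le0\}$. Thus
$\ip{z-z_*}n\ge\varrho$ at a jump, and the jump lowers $\ip{z-z_*}v$ by at
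least $\varrho\xi$. Between jumps this quantity has derivative
$|v|^2+a(2-r)$. By Dynkin's formula and \eqref{mom}, a repetition has
$\tO(a/\varrho)$ jumps in expectation.

Each jump time can be simulated exactly. The function $G$ is convex along a
flight, so the rate is nondecreasing. Let $\bar\lambda$ be its value at the
end of the remaining time. On a grid of mesh at most $1/(1+\bar\lambda)$,
locate by bisection the cell in which the rate crosses each dyadic level
between $1/T$ and $\bar\lambda$. This gives a majorant equal to $\bar\lambda$
on those cells and at most $2\lambda+2/T$ elsewhere. Constructing it and
thinning take $\mathcal O(\log^2(2+T+T\bar\lambda))$ expected queries.

This cost is $\tO(1)$ for flights starting from a state of norm at most
$1/\delta$. Other flights contribute negligibly, by the bound on the state law
preceding \eqref{mom}.
\end{proof}

\section{Proximal Sampling Algorithm}\label{sec:sample}

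We now enlarge the matrix of Theorem~\ref{ell} and move the center $y$ in
\eqref{rgo}, with the aim of decreasing
\[
W^2=\E_\pi|X-y|^2_{\Sigma^{-1}} .
\]
Work in coordinates with $\Sigma=I$. Let $\mathcal K=K-K$, and let $\Pi$ be
the projection onto $\mathcal K$, that is, the proximal map of its indicator.
By (F4) in dimension $2d$, $\tO(d)$ queries give $x_1,x_2\in K$ whose
difference is within $\delta$ of a required value of $\Pi$.

\subsection{Random Proximal Maps}

Put $\sigma=d^{1/3}$ and define
\[
D(\xi)=\xi-\E\,\Pi(\xi+\sigma Z),\qquad H(\xi)=\nabla D(\xi).
\]
The map $D$ is the Gaussian smoothing of the gradient of
$\frac12\operatorname{dist}(\cdot,\mathcal K)^2$. Hence $H(\xi)$ is symmetric
and $0\preceq H(\xi)\preceq I$.

\begin{lemma}\label{proj}
Assume \eqref{ent}. There is a number $d^{4/3}\le\gamma=\tO(d^{4/3})$ such
that for every $\xi\in\frac12\mathcal K$:
\begin{itemize}
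\item[a)] $|\Pi(\xi+\sigma Z)-\xi|^2\le\gamma$ w.h.p.;
\item[b)] $|\ip{D(\xi)}w|\le\gamma$ for all $w\in\mathcal K$;
\item[c)] $\Cov\Pi(\xi+\sigma Z)\succeq\sigma^2(I-H(\xi))^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The body $\mathcal K$ also satisfies \eqref{ent}. Apply Dudley's entropy
integral and Gaussian concentration \cite{Ver} to its intersections with
dyadic balls about $\xi$. W.h.p., for all $x\in\mathcal K$,
\[
\ip Z{x-\xi}\le\tO(d+d^{1/3}|x-\xi|).
\]
Take $x=\Pi(\xi+\sigma Z)$ and $u=\xi+\sigma Z-x$. Then
$\ip ux=h_{\mathcal K}(u)$ and $\ip u\xi\le\frac12h_{\mathcal K}(u)$, so
\[
\tfrac12h_{\mathcal K}(u)+|x-\xi|^2\le\sigma\ip Z{x-\xi}.
\]
The two displays bound both terms on the left by $\tO(d^{4/3})$. This proves
(a), and (b) follows by taking expectations, since $\E u=D(\xi)$. For (c),
use $\E[xZ^\top]=\sigma(I-H(\xi))$ and Bessel's inequality.
\end{proof}

By (c), the noise passes through $\Pi$ in directions where $H(\xi)$ is small.
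We show that if $\xi$ is built from a few samples of a rough approximation
$\mu$ of $\pi$, these include the long directions of $\pi$. It is essential
that the next bound is linear in $\KL(\pi\|\mu)$.

\begin{proposition}\label{stein}
Let $\mu$ be a log-concave density on $K$ with covariance $\mathsf C$. Let
$k=\Lambda^6$ and $\xi=\frac1{2k}\sum_{i\le k}(X_i-X_i')$, where all
$X_i,X_i'$ are independent with law $\mu$. Put
$S=\E(X^*-X^0)(X^*-X^0)^\top$ for independent $X^*\sim\pi$ and $X^0\sim\mu$.
Then
\[
\E\tr(SH(\xi))\le Ck\gamma\sqrt\iota\,\big(1+\KL(\pi\|\mu)\big)
+C\sqrt{\iota/k}\,\tr\mathsf C .
\]
\end{proposition}

\begin{proof}
Let $U_i=\mathsf C^{-1/2}(X_i-\E X_i)$. By (F2) its law satisfies a Poincar\'e
inequality with constant $C_P=C\iota\ge1$. As in \cite{CFP}, the Lax--Milgram
theorem supplies a Stein kernel. This is a matrix field $\tau$ such that, for
all vectors $u$ and Lipschitz $\phi$,
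\begin{equation}\label{kernel}
\E[\ip Uu\phi(U)]=\E\ip{\tau(U)u}{\nabla\phi(U)},\qquad\E\tau=I,\qquad
\E|\tau u|^2\le C_P|u|^2 .
\end{equation}
Write $H=H(\xi)$ and $\bar\tau=\frac1k\sum\tau(U_i)$. Lemma~\ref{proj}(b)
and \eqref{kernel} give
\[
\E\tr(\bar\tau^\top\mathsf C^{1/2}H\mathsf C^{1/2})
=2\sum_i\E\ip{D(\xi)}{X_i-\E X_i}\le2k\gamma .
\]
Moreover $\E\|(\bar\tau-I)\mathsf C^{1/2}\|_F^2\le(C_P/k)\tr\mathsf C$ and
$\|\mathsf C^{1/2}H\|_F^2\le\tr\mathsf C$. By Cauchy--Schwarz,
\begin{equation}\label{bulk}
\E\tr(\mathsf CH)\le2k\gamma+\sqrt{C_P/k}\,\tr\mathsf C .
\end{equation}

Next fix $w\in\mathcal K$ and define
\[
u_1=\mathsf C^{-1/2}w,\qquad u_{i+1}=u_i-\tau(U_i)u_i/C_P .
\]
Then $u_i$ does not depend on $U_i$, and
$\E|u_{i+1}|^2\le(1-1/C_P)\E|u_i|^2$. Write
$u_1=u_{k+1}+C_P^{-1}\sum_i\tau(U_i)u_i$ and apply \eqref{kernel} to
$\ip{D(\xi)}w$ in each variable $U_i$. We obtain
\[
\E\,w^\top Hw=\frac{2k}{C_P}\E\Big[\ip{D(\xi)}w\sum_i\ip{U_i}{u_i}\Big]
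+\E\,w^\top H\mathsf C^{1/2}u_{k+1}.
\]
The sum is a martingale with second moment at most $C_P|u_1|^2$. The last term
is a negligible multiple of $|u_1|$. By Lemma~\ref{proj}(b),
\begin{equation}\label{dir}
\E\,w^\top Hw\le3k\gamma\,|\mathsf C^{-1/2}w| .
\end{equation}

By (F2), $X^*$ can be coupled with $X\sim\mu$, independently of $X^0$ and
$\xi$, so that
$\E|\mathsf C^{-1/2}(X^*-X)|\le C\sqrt\iota\,(1+\KL(\pi\|\mu))$. Decompose
$X^*-X^0=(X^*-X)+(X-X^0)$. Apply \eqref{dir} to the first part and
\eqref{bulk} to the second.
\end{proof}

\subsection{Sampling from H\"older Smooth and Hybrid Potentials}

Set
\[
\eta=\Lambda^{12}\gamma=\tO(d^{4/3}),\qquad
n=\Lambda^6\gamma/\sigma^2=\tO(d^{2/3}),\qquad
q(x)=\frac{|x-y|^2_{\Sigma^{-1}}}{2\eta}.
\]
Whenever $\Sigma$ is increased below, $p$ and $\lambda$ are updated by
\eqref{add}, as specified in Lemma~\ref{cost}.

\begin{algo}[Proximal sampling with a learned stepsize]\label{alg:main}
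Obtain $(p,\Sigma,\lambda)$ from Theorem~\ref{ell} and set $y=\bar x$.
Perform $C\iota$ rounds of the following steps.
\begin{enumerate}
\item Add $(p-y)(p-y)^\top$ to $\Sigma$. Pass to coordinates with $\Sigma=I$.
\item Using independent RGO samples from \eqref{rgo}, form $\Lambda$ copies of
the vector $\xi$ of Proposition~\ref{stein}. Draw one more RGO sample $y_+$.
\item For each $\xi$, compute $n$ independent copies of
$V=(\Pi(\xi+\sigma Z)-\Pi(\xi+\sigma Z'))/\sigma$.
\item Replace $y$ by $y_+$ and $\Sigma$ by
$\Sigma_+=I+\frac{\Lambda^4}n\sum VV^\top$, where the sum is over all
$n\Lambda$ vectors.
\end{enumerate}
Perform step 1 once more. Draw RGO samples $X$, accepting each with
probability $\min\{1,e^{q(X)-1}\}$, and stop at the first acceptance.
\end{algo}

\begin{lemma}\label{cost}
W.h.p., throughout Algorithm~\ref{alg:main}, \eqref{ent} holds and
\eqref{inner} holds with $\lambda=\tO(1)$. In any such state, an RGO call costs
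$\tO(d^{5/3})$ expected queries, and its output is within negligible total
variation of $\mu\propto e^{-q}\pi$.
\end{lemma}

\begin{proof}
The matrix only increases, so \eqref{ent} persists. The segment added in
step 1 lies in $2(K-(p+y)/2)$. The new $p$ given by \eqref{add} lies between
the old $p$ and $y$, so afterwards $|p-y|_{\Sigma^{-1}}\le1$.

Each computed $V$ has the form
\[
V=\frac{(x_1-x_2)-(x_1'-x_2')}\sigma=\frac{2(u-u')}\sigma,\qquad
u=\frac{x_1+x_2'}2,\quad u'=\frac{x_2+x_1'}2\in K .
\]
Let $\bar u$ be the average of all these endpoints. Whenever all
$|t_i|\le1$, the point
$\bar u+\frac1{2n\Lambda}\sum t_i(u_i-u_i')$ lies in $K$. So the ellipsoid
added in step 4 lies in $\lambda'(K-\bar u)$ with
$\lambda'=4\Lambda^3\sqrt n/\sigma=\tO(1)$. By \eqref{add}, these factors add
up over the rounds, and \eqref{inner} persists.

On $p+\lambda^{-1}\Sigma^{1/2}B$ we have $f+q\le d\Lambda^2+1$, while
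$f+q\ge-1$ everywhere. After rescaling, \eqref{ball} holds with
$a=2d\Lambda^2$ and $\varrho=1/(\lambda\sqrt\eta)$. By
Proposition~\ref{prop:rgo}, a call costs $\tO(d\sqrt\eta)=\tO(d^{5/3})$.

Since $\min(f+q)\le f(y)$, (F1) shows that a sample from \eqref{rgo} satisfies
$f(X)\le f(y)+d\Lambda$ w.h.p. There are fewer than $\Lambda-1$ rounds, so
conditioning on $K$ changes each RGO law negligibly.
\end{proof}

\begin{lemma}\label{halve}
W.h.p., a round replaces $W^2$ by at most $W^2/2+\eta/\Lambda^3$.
\end{lemma}

\begin{proof}
Step 1 does not increase $W$. Couple the RGO outputs with exact samples from
$\mu$. Tilting by $e^{-q}$ lowers the mean of $q$, so in
Proposition~\ref{stein} we have
\[
\tr\mathsf C\le W^2,\qquad\tr S\le4W^2,\qquad
\KL(\pi\|\mu)\le\E_\pi q=W^2/(2\eta).
\]
By Lemma~\ref{proj}(a,c) and (F3), w.h.p.\ every $\xi$ satisfies
$\Sigma_+\succeq\frac12(I+\Lambda^4(I-H(\xi))^2)$. Hence
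\[
\Sigma_+^{-1}\preceq8\Lambda^{-4}I+4H(\xi).
\]
By Markov's inequality, with probability at least $1-2^{-\Lambda}$ some $\xi$
has $\tr(SH(\xi))$ at most twice its mean.

The point $y_+$ is independent of $\Sigma_+$. By the tail bound in (F1), the
new value of $W^2$ is w.h.p.\ at most $\Lambda^2\tr(\Sigma_+^{-1}S)$. By
Proposition~\ref{stein}, this is at most
\[
C\Lambda^2\Big[(\Lambda^{-4}+\sqrt\iota\,\Lambda^{-3})W^2
+\Lambda^6\gamma\sqrt\iota\,(1+W^2/\eta)\Big]
\le\frac{W^2}2+\frac\eta{\Lambda^3}.\qedhere
\]
\end{proof}

We can now bound the total complexity.

\begin{theorem}\label{main}
Let $f$ be convex and satisfy \eqref{hybrid}, and let $\nu\propto e^{-f}$.
Suppose we are given $x_0$, $R\ge W_2(\delta_{x_0},\nu)$,
$\bar L\ge1+\sum_iL_{\alpha_i}R^{1+\alpha_i}$ and $\varepsilon\in(0,1)$.
There is an algorithm whose output law $\rho$ satisfies
$\KL(\rho\|\nu)\le\varepsilon$ and whose expected number of queries is at most
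\[
C\,d^{5/3}\log^C(2d\bar L/\varepsilon),
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:main}. Initially $W^2\le e^{\mathcal O(\iota)}$, so by
Lemma~\ref{halve} it ends with $W^2\le3\eta/\Lambda^3$ w.h.p. By (F1),
$\pi(q>1)$ is then negligible. Each final proposal is accepted with
probability at least $1/e$. With exact proposals, the accepted point has law
proportional to $\min\{1,e^{1-q}\}\pi$. The output is therefore within
negligible total variation of $\nu$.

Until a failure of negligible probability occurs, the algorithm makes one call
to Theorem~\ref{ell}, $\tO(1)$ RGO calls in expectation, and $\tO(d^{2/3})$
projections of cost $\tO(d)$. The expected total is $\tO(d^{5/3})$.

Stop after $e^{C'\iota}$ queries, with $C'$ a large constant. Return $\bar x$
in that case, and also if the output is outside $K$. Failures now contribute
negligibly to the expected cost. By Markov's inequality, the total variation
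error is at most $\tO(d^{5/3})e^{-C'\iota}$.

Finally, add independent uniform noise on $\delta B$, in the coordinates of
Section~\ref{sec:pre}. By \eqref{growth}, this changes $\nu$ negligibly in
total variation. On $K+\delta B$ we have $f\le\tO(d)$, and
$\int e^{-f}\le2e\operatorname{vol}(K)$. So the output law satisfies
$\log(d\rho/d\nu)\le M$ for some $M=\tO(d)$. The inequality
$t\log t\le(M+1)(t-1)_+$ for $0\le t\le e^M$ gives
\[
\KL(\rho\|\nu)\le(M+1)\|\rho-\nu\|_{\rm TV}\le\varepsilon .\qedhere
\]
\end{proof}

\section{Conclusions}

With a learned matrix stepsize, proximal sampling needs $\tO(d^{5/3})$
first-order queries for every H\"older smooth or hybrid convex potential.
Assumption \eqref{hybrid} entered only through \eqref{growth}, so the theorem
holds for any convex potential with a known linear bound on its subgradients.

The exponent comes from balancing two costs at noise level $\sigma$: about
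$d^2/\sigma$ for the proximal maps and $d^{3/2}\sqrt\sigma$ for the RGO. The
optimal exponent lies between $1$ and $5/3$, and determining it remains open.
It is also open whether our bound can be attained with queries of
polylogarithmic precision.

\appendix

\section{Technical results}\label{app:tech}

We use the following known facts.

\medskip\noindent\textbf{(F1)} Let $X$ have a log-concave density proportional
to $e^{-F}$ on $\R^d$; see \cite{LV}. A halfspace containing $\E X$ has
probability at least $1/e$. A one-dimensional marginal with standard deviation
$s$ has density at most $1/s$. For affine $A$,
$\Pr(|AX|>t(\E|AX|^2)^{1/2})\le Ce^{-ct}$. Finally,
$\Pr(F(X)-\min F\ge t)\le2^de^{-t/2}$, which follows by dilating about a
minimizer.

\medskip\noindent\textbf{(F2)} A log-concave $\mu$ on $\R^d$ has Poincar\'e
constant $C_P\le C\log(2d)\|\Cov\mu\|_{\rm op}$ \cite{Kla}. For any $\rho$,
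\[
W_2^2(\rho,\mu)\le2C_P\chi^2(\rho\|\mu),\qquad
W_1(\rho,\mu)\le C\sqrt{C_P}\,(1+\KL(\rho\|\mu)).
\]
The first inequality is from \cite{Liu}. The second follows from exponential
integrability of Lipschitz functions \cite{BL}, the entropy inequality and
Kantorovich duality. If $\mu$ is $1$-strongly log-concave, Talagrand's
inequality gives $W_2^2(\rho,\mu)\le2\KL(\rho\|\mu)$ \cite{Vil}.

\medskip\noindent\textbf{(F3)} Let $0\preceq Y_k\preceq bI$ be a finite adapted
sequence of $d\times d$ matrices, and let $\bar Y$ be the sum of their
conditional means. With probability at least $1-2de^{-t}$,
\[
\tfrac12\bar Y-btI\preceq\sum_kY_k\preceq2\bar Y+btI .
\]
This is the trace-exponential supermartingale of \cite{Tro}, applied to
$\pm Y_k/b$.

\medskip\noindent\textbf{(F4)} Consider a convex body in $\R^n$ with inner and
outer radii $r_0,R_0$ and a separation oracle. A cutting-plane method finds a
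feasible point minimizing a convex function to within $\epsilon$ times its
range in $\mathcal O(n\log(nR_0/(r_0\epsilon)))$ queries \cite{Vai}.

\medskip
The next lemma replaces Pisier's bound on the Gaussian projection \cite{Pis},
which requires symmetry. It uses the positivity behind Hu's correlation
inequality \cite{Hu}.

\begin{lemma}\label{pos}
Let $\psi,\phi$ be convex and $e^{\mathcal O(\iota)}$-Lipschitz, with
$\ip{\nabla\psi(x)}{\nabla\phi(x')}\le2$ for almost all $x,x'$. Let $X,\theta$
be centered Gaussians with covariances at least $I$. Then
\[
\tr\big(\E\nabla^2\psi(X)\,\E\nabla^2\phi(\theta)\big)
\le C\Lambda\big(3-\ip{\E\nabla\psi(X)}{\E\nabla\phi(\theta)}\big).
\]
\end{lemma}

\begin{proof}
Convolution preserves the hypotheses. We may therefore assume that both
covariances are $I$ and, by approximation, that both functions are smooth.
Let $Z_t=tZ+\sqrt{1-t^2}Z'$ and
$u(t)=\E\ip{\nabla\psi(Z)}{\nabla\phi(Z_t)}$. Gaussian integration by parts
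gives
\[
u'(t)=\E\tr\big(\nabla^2\psi(Z)\nabla^2\phi(Z_t)\big)\ge0 .
\]
Thus $0\le u-u(0)\le2-u(0)$ on $[0,1]$. The Hermite expansion gives
$u(t)=\sum a_it^i$ with $\sum|a_i|\le e^{\mathcal O(\iota)}$. Truncating at
degree $l=\mathcal O(\iota)$ changes $u$ by at most one on $[0,1/2]$.
Markov's inequality for the derivative of a polynomial then gives
$u'(0)\le4l^2(3-u(0))$.
\end{proof}

\section{Missing details in Subsection~\ref{sub:hess}}\label{app:prec}

We show how to implement Proposition~\ref{est} with a separation oracle for
$\{\varphi\le1\}$.

\textbf{Gradients.} A query at $x/s$ either certifies $\varphi(x)\le s$ or,
after rescaling the separating normal, gives $g$ with
$\ip g\cdot\le\varphi$ and $\ip gx=s$. Given a linear minorant whose gap at $x$
is at most $\Delta$, bisection therefore gives one with gap at most $\epsilon$
in $\mathcal O(\log(\Delta/\epsilon))$ queries. The zero minorant has gap at
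most $6|x|$.

For such a $g$ and any $t>0$, both $g_i$ and $\partial_i\varphi(x)$ lie between
\[
\frac{\varphi(x)-\varphi(x-te_i)-\epsilon}t\quad\text{and}\quad
\frac{\varphi(x+te_i)-\varphi(x)+\epsilon}t .
\]
At $x=Z$ this interval has mean length at most $Ct+2\epsilon/t$. Hence
\begin{equation}\label{graderr}
\E\sup_g|g-\nabla\varphi(Z)|\le Cd\sqrt\epsilon .
\end{equation}
In particular, the values and gradients in steps 2 and 3 of
Algorithm~\ref{alg:phase} cost $\tO(1)$ queries each, with negligible error
w.h.p. The computed gradients lie exactly in the polar body, so all cuts are
valid.

\textbf{The chord estimator.} Take $\epsilon=h^8$. One gradient then costs
$\tO(m)$ queries. By \eqref{graderr}, w.h.p.\ the error is at most $h^2$ at
all grid points simultaneously.

Draw $\vartheta$ uniformly between the two end slopes of
$t\mapsto\varphi(Z+tZ')$ on $[0,1]$. The interval whose slopes enclose
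$\vartheta$ has the required law $a_i/\Gamma$. To find it, minimize
$\varphi(Z+tZ')-\vartheta t$ to accuracy $\epsilon$. This is a linear problem
over a planar epigraph, and it costs $\tO(m)$ queries by (F4).

The output has norm at most $\Gamma$, so we may ignore the case
$\Gamma\le h^{1/4}$. Otherwise, using computed end slopes changes the law of
$\vartheta$ negligibly, and w.h.p.\ $\vartheta$ is at distance at least
$h^{3/2}$ from all grid slopes. The approximate minimizer is then within $h$ of
the correct interval, and a constant number of gradients identify that
interval. Since $a_i\ge2h^{3/2}$, the computed matrix has negligible error.

\textbf{The local estimator.} Integrate the Hessian along a quarter circle
from $Z$ to $Z'$, after mollifying. This gives, for every $j$,
\begin{equation}\label{osc}
\E|\nabla\varphi(q_j+\rho_jZ)-\nabla\varphi_j(q_j)|
\le\tfrac\pi2\rho_j\tr\bar H\le C\rho_j .
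\end{equation}
Given the past and $v$, a shift by $hv=\delta\rho_jv$ changes the law of
$q_{j+1}$ negligibly in total variation, w.h.p.\ over $v$. So the
high-probability consequences of \eqref{graderr} and \eqref{osc} hold at both
endpoints of every response.

Take $\epsilon=\rho_{j+1}^2$. By \eqref{graderr}, and \eqref{osc} with index
$j+1$, a computed response is w.h.p.\ within
$Cd\rho_{j+1}/(\delta h)=Cd\delta^2$ of $r(v)$. After projection onto
$\Lambda B$, the discrepancy is negligible in $L^2$. Thus the median estimate
and \eqref{resp} hold for the computed responses, with additional errors of
negligible mean. The subsequent estimates use nothing else about them.

It remains to count queries. The first gradient $g_0$, at a point $x^0$, costs
$\tO(m)$. By \eqref{osc}, every later point $x$ w.h.p.\ satisfies
$|x-x^0|\le\rho_j/\delta$ and $|\nabla\varphi(x)-g_0|\le\rho_j/\delta$.
Convexity then gives
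\[
0\le\varphi(x)-\ip{g_0}x
\le\epsilon+\ip{\nabla\varphi(x)-g_0}{x-x^0}\le2\rho_j^2/\delta^2 .
\]
Start the bisection from this bracket. Its width is $2\delta^{-10}\epsilon$,
so each later gradient costs $\mathcal O(\Lambda)$ queries. There are
$\mathcal O(m)$ responses, and the total is $\tO(m)$. \qed

\end{document}
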